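\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\def\F{{\mathbf F}}
\def\P{{\mathbf P}}
\def\h{{\mathbf h}}
\def\g{{\mathbf g}}
\def\x{{\mathbf x}}

\title{Randomized Greedy Sensor Selection:\\ A Short Proof via the Running Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a Kalman filter that can read only $K$ out of $n$ sensors per time step and
chooses them one by one, each time taking the best sensor in a small random sample. Hashemi,
Ghasemi, Vikalo, and Topcu proved that the expected reduction of the mean-square error is at
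least $1-e^{-1/c}-\epsilon^{\beta}/c$ times the optimal one. Here $c$ is a curvature
parameter, $\epsilon$ sets the sample size, and $\beta\geq1$ accounts for sampling without
replacement. We give a short, self-contained proof of this theorem with the same constants.
The usual analysis estimates the probability that the sample contains an optimal sensor and
then converts this probability into an expected gain. We instead follow the largest gain seen
so far while the sample is being drawn. This running maximum obeys the same recursion as the
classical greedy algorithm, so one two-line lemma, applied twice, proves the theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{fusion} center with limited bandwidth or power often has to estimate the
state of a system from a few of the sensors at its disposal. Greedy selection is a standard
way of choosing them. For monotone submodular objectives, Nemhauser et al.\ \cite{nwf} showed
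that it attains a $1-1/e$ fraction of the optimum. The reduction of the mean-square error
(MSE) is not submodular in general, but similar guarantees hold under weaker forms of
submodularity \cite{daskempe,chamon}.

Greedy selection examines every remaining sensor in every iteration. Mirzasoleiman et al.\
\cite{lazier} showed that examining a random sample suffices for a factor of
$1-1/e-\epsilon$ in expectation, and Khanna et al.\ \cite{khanna} extended this to weak
submodular objectives. Hashemi et al.\ \cite{hgvt} analyzed the method for Kalman filtering,
with the sample drawn without replacement. Their main result \cite[Theorem~2]{hgvt} is the
factor $1-e^{-1/c}-\epsilon^\beta/c$. Their bound on the gain of one iteration was later
reused in \cite{hvv}.

The argument of \cite{lazier}, which \cite{hgvt} refines, bounds the gain of one iteration
in three steps:
\begin{enumerate}
\item estimate the probability that the sample contains one of the $r$ optimal sensors not
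yet selected;
\item use concavity to replace this estimate by one that is linear in $r$;
\item condition on that event, and use symmetry to compare the best sampled sensor with a
uniformly random one of these $r$ sensors.
\end{enumerate}
To obtain $\beta$, the proof in \cite{hgvt} carries out the first step with the inequality of
arithmetic and geometric means and an asymptotic expansion of the harmonic numbers. It takes
the third step from \cite{lazier}, and it handles curvature by a separate lemma that averages
over cyclic orderings. Variants that sample from the whole ground set are also analyzed
through the event of meeting the optimal set \cite{harshaw,tang}, although the second step
can then be omitted. Buchbinder et al.\ \cite{bfs} treat a related sampling rule by sorting
the gains and applying Chebyshev's sum inequality.

In this paper, we prove \cite[Theorem~2]{hgvt} without any of these steps. We reveal the
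sample one sensor at a time and observe that, after $l$ draws, the next draw closes in
expectation at least a $K/(n-l)$ fraction of the gap between the best gain seen so far and the
average gain of the optimal sensors. This is the recursion of \cite{nwf}, which the analysis
needs anyway for the $K$ iterations. Sampling therefore costs only one further inequality,
\eqref{eq:key} below, and $\beta$ comes from adding up the fractions.

The ingredients of that inequality are familiar. Measuring values by their excess over a
threshold is standard for prophet inequalities \cite{samuelcahn}, and comparing samples of
consecutive sizes underlies the sampling lemma of G\"artner and Welzl \cite{gw}. Harshaw et
al.\ \cite[Lemma~8]{harshaw} bound the gain of a single random element, in a different
algorithm, by keeping only the terms of the optimal set. Our contribution is to apply the
greedy recursion to the running maximum inside an iteration, which we have not seen in earlier
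analyses.

Section~\ref{sec:sys} sets up the selection problem, and Section~\ref{sec:obj} records the
properties of its objective that we use. Section~\ref{sec:alg} contains the algorithm, the
theorem and its proof. Section~\ref{sec:concl} concludes.

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Vectors and matrices
are set in bold, $\Tr$ is the trace, and logarithms are natural.

\section{System Model and Problem Formulation}\label{sec:sys}
We use the model of \cite{hgvt}. The guarantee concerns one time step of the filter, so we
omit the time index. The state $\x\in\mathbb{R}^m$ has a prediction with positive definite
error covariance $\P$. Sensor $j\in[n]$ measures $\h_j^\top\x$ plus zero-mean noise of
variance $\sigma_j^2>0$, uncorrelated with the other noises and with the prediction error. If
the filter reads the sensors in $S\subseteq[n]$, its error covariance becomes $\F_S^{-1}$,
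where
\begin{equation}
\F_S=\P^{-1}+\sum_{j\in S}\sigma_j^{-2}\h_j\h_j^\top .
\end{equation}
Thus $\mathrm{MSE}_S=\Tr(\F_S^{-1})$. Given a budget $1\leq K\leq n$, the task is to maximize
the reduction of the MSE,
\begin{equation}\label{eq:problem}
f(S)=\Tr(\P)-\Tr(\F_S^{-1}),\qquad\text{subject to } S\subseteq[n],\ |S|=K.
\end{equation}
Throughout, $O=\{o_1,\dots,o_K\}$ is a fixed optimal solution.

\section{Marginal Gains and Curvature of the Objective}\label{sec:obj}
Let $f_j(S)=f(S\cup\{j\})-f(S)$ be the gain of sensor $j$ at $S$. In particular, $f_j(S)=0$
for $j\in S$. The other gains are given by the Sherman--Morrison formula, as in
\cite[Proposition~1]{hgvt}.

\begin{proposition}\label{p:gain}
Let $j\notin S$ and $\g=\F_S^{-1}\h_j$. Then
\begin{equation}\label{eq:gain}
\F_{S\cup\{j\}}^{-1}=\F_S^{-1}-\frac{\g\g^\top}{\sigma_j^2+\h_j^\top\g},
\qquad
f_j(S)=\frac{\g^\top\g}{\sigma_j^2+\h_j^\top\g}.
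\end{equation}
This gain is positive if $\h_j\neq\mathbf{0}$ and zero otherwise. Hence $f$ is monotone
non-decreasing, with $f(\emptyset)=0$.
\end{proposition}
\begin{proof}
The formulas are checked in the Appendix.
\end{proof}

\begin{definition}[\cite{hgvt}]
The maximum element-wise curvature $\mathcal{C}_{\max}$ is the largest of the ratios
$f_j(T)/f_j(S)$ with $S\subsetneq T\subseteq[n]$ and $j\notin T$. We put
$c=\max\{\mathcal{C}_{\max},1\}$.
\end{definition}

Ratios $0/0$, which arise only when $\h_j=\mathbf{0}$, are ignored, and $c=1$ if no ratio
remains. Consequently,
\begin{equation}\label{eq:curv}
f_j(T)\leq c\,f_j(S)\qquad\text{for all } S\subseteq T\subseteq[n] \text{ and } j\in[n],
\end{equation}
the cases $S=T$ and $j\in T$ being trivial.

\section{Randomized Greedy Sensor Selection}\label{sec:alg}
Fix $e^{-K}\leq\epsilon<1$ and let $s=\lceil\frac nK\log\frac1\epsilon\rceil$, so that
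$1\leq s\leq n$. Algorithm~\ref{alg:rg} is the algorithm of \cite{hgvt}, with its uniform
sample listed in the order in which it is drawn.

\begin{algorithm}[h]
\caption{Randomized greedy selection \cite{lazier,hgvt}}
\label{alg:rg}
\begin{algorithmic}[1]
\STATE Start from $S_0=\emptyset$ and $\F_{S_0}^{-1}=\P$.
\FOR{$i=0,\dots,K-1$}
\STATE Make $s$ uniform draws without replacement from $[n]\setminus S_i$.
\STATE Let $j$ be a drawn sensor with the largest gain $f_j(S_i)$.
\STATE Put $S_{i+1}=S_i\cup\{j\}$ and compute $\F_{S_{i+1}}^{-1}$ from \eqref{eq:gain}.
\ENDFOR
\RETURN $S_K$.
\end{algorithmic}
\end{algorithm}

\textit{Remark 1:} In \cite{hgvt}, the sample size $\frac nK\log\frac1\epsilon$ is taken to
be a positive integer, and rounding up includes that case. If fewer than $s$ sensors are
unselected, all of them are drawn and the remaining draws are void.

\subsection{Performance analysis}
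The only tool is the recursion from the classical analysis of the greedy algorithm
\cite{nwf}.

\begin{lemma}\label{lem:gap}
Let $a\geq0$ and $0=u_0\leq u_1\leq\dots\leq u_L$. If $u_{l+1}-u_l\geq p_l(a-u_l)$ for
$0\leq l<L$, then
\[
u_L\geq\bigl(1-e^{-(p_0+\dots+p_{L-1})}\bigr)a .
\]
\end{lemma}
\begin{proof}
This is clear if $u_L\geq a$. Otherwise every $a-u_l$ is positive, and we chain the
inequalities $a-u_{l+1}\leq(1-p_l)(a-u_l)\leq e^{-p_l}(a-u_l)$.
\end{proof}

We apply the lemma first to the draws within one iteration and then to the iterations.

\begin{theorem}[{\cite[Theorem~2]{hgvt}}]\label{thm:main}
Let $\beta=1+\max\{0,\frac{s}{2n}-\frac{1}{2(n-s)}\}$, read as $\beta=1$ when $s=n$. The
output of Algorithm~\ref{alg:rg} satisfies
\begin{equation}\label{eq:main}
\E[f(S_K)]\geq\Bigl(1-e^{-(1-\epsilon^\beta)/c}\Bigr)f(O)
\geq\Bigl(1-e^{-1/c}-\frac{\epsilon^\beta}{c}\Bigr)f(O).
\end{equation}
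The algorithm uses $\mathcal{O}(Ksm^2)$ arithmetic operations. This is
$\mathcal{O}(nm^2\log\frac1\epsilon)$ when, as in \cite{hgvt},
$\frac nK\log\frac1\epsilon\geq1$.
\end{theorem}

\begin{proof}
\emph{The draws.} Condition on $S_i=S$, and let $a=\frac1K\sum_{j\in O}f_j(S)\geq0$. Let
$M_l$ be the largest gain found in the first $l$ draws of iteration $i$, with $M_0=0$. The
iteration increases $f$ by $M_s$.

Suppose $l<s$ draws have been made. Drawing $j$ next raises the maximum by
$(f_j(S)-M_l)^+$. This quantity is zero if $j$ lies in $S$ or has already been drawn, and
every other $j$ is drawn next with probability at least $1/(n-l)$. Keeping only the sensors
in $O$, we get
\begin{equation}\label{eq:key}
\E[M_{l+1}-M_l\mid\text{first $l$ draws}]
\geq\frac1{n-l}\sum_{j\in O}\bigl(f_j(S)-M_l\bigr)^+
\geq\frac{K}{n-l}\,(a-M_l).
\end{equation}
Since $\beta\leq1+\frac{s-1}{2n}$, the rates add up to
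\begin{equation}\label{eq:rates}
\sum_{l=0}^{s-1}\frac K{n-l}\geq\sum_{l=0}^{s-1}\frac{K(n+l)}{n^2}
=\frac{Ks}{n}\Bigl(1+\frac{s-1}{2n}\Bigr)\geq\beta\log\frac1\epsilon .
\end{equation}
Taking expectations in \eqref{eq:key} and applying Lemma~\ref{lem:gap} to $u_l=\E[M_l]$ gives
$\E[M_s]\geq(1-\epsilon^\beta)a$.

\emph{The iterations.} By monotonicity and \eqref{eq:curv},
\[
f(O)-f(S)\leq f(S\cup O)-f(S)
=\sum_{t=1}^K f_{o_t}\bigl(S\cup\{o_1,\dots,o_{t-1}\}\bigr)\leq cKa .
\]
Combining this with the bound on $\E[M_s]$ and averaging over $S_i$, we obtain
\[
\E[f(S_{i+1})]-\E[f(S_i)]\geq\frac{1-\epsilon^\beta}{cK}\bigl(f(O)-\E[f(S_i)]\bigr).
\]
Lemma~\ref{lem:gap}, applied to $u_i=\E[f(S_i)]$ with $f(O)$ in the role of $a$, gives the
first inequality in \eqref{eq:main}. The second holds because $e^{-x}$ is $1$-Lipschitz on
$[0,\infty)$.

Finally, each of the $K$ iterations computes at most $s$ gains and one update, and each of
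these takes $\mathcal{O}(m^2)$ operations by \eqref{eq:gain}.
\end{proof}

Substituting $f(S)=\Tr(\P)-\mathrm{MSE}_S$ in \eqref{eq:main} recovers the error bound of
\cite{hgvt}.

\begin{corollary}
With $\alpha=1-e^{-1/c}-\epsilon^\beta/c$,
\[
\E[\mathrm{MSE}_{S_K}]\leq\alpha\,\mathrm{MSE}_O+(1-\alpha)\Tr(\P).
\]
\end{corollary}

\textit{Remark 2:} To compare with the three steps listed in Section~\ref{sec:intro}, suppose
that $S=\emptyset$ and that the gains are $1$ on $O$ and $0$ elsewhere. Then \eqref{eq:key}
holds with equality and is the draw-by-draw computation of the probability that the sample
meets $O$, which is the first step. The proof shows that this computation already works for
arbitrary gains and arbitrary $S$, so the other two steps are unnecessary. In particular, the
number of optimal sensors already selected never enters.

\textit{Remark 3:} Theorem~\ref{thm:main} does not follow from the analysis with replacement
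in \cite{lazier,khanna}. Before any simplification, that analysis yields the factor
$1-(1-\frac{1-\epsilon}{cK})^K$, which is at most $\frac{1-\epsilon}{c}$. On the other hand,
$\alpha\geq\frac{1-\epsilon^\beta}{c}-\frac1{2c^2}$, which is larger whenever $\beta>1$ and
$c$ is large enough.

\textit{Remark 4:} No symmetry of the sample was used. Suppose that, whatever the history,
draw $l+1$ picks each optimal sensor that is neither selected nor already drawn with
probability at least a fixed number $q_l\geq0$. Then \eqref{eq:key} holds with $q_l$ in place
of $1/(n-l)$, and \eqref{eq:main} holds with $\exp(-K\sum_{l<s}q_l)$ in place of
$\epsilon^\beta$. This covers non-uniform and adaptive sampling. For sampling with
replacement, $q_l=1/n$ and $c=1$ give the guarantee of \cite{lazier}.

\textit{Remark 5:} The proof of \eqref{eq:main} applies to every monotone $f$ with
$f(\emptyset)=0$ and every $c\geq1$ satisfying \eqref{eq:curv}. Estimating $c$ is a separate
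question, on which the theorem does not depend. For the objective \eqref{eq:problem}, one may
insert the bound of \cite[Theorem~1]{hgvt}, or the bound
$c\leq\lambda_{\max}(\P)\,\lambda_{\max}(\F_{[n]})$ of Chamon et al.\
\cite[Theorem~3]{chamon}, where $\lambda_{\max}$ denotes the largest eigenvalue.

\section{Conclusion}\label{sec:concl}
We gave a short proof of the expected performance guarantee of \cite{hgvt} for randomized
greedy sensor selection, including the exponent $\beta$. Both loops of the algorithm follow
one recursion: each draw moves the running maximum toward the average gain of the optimal
sensors, and each iteration moves the objective toward its optimal value. Since the argument
needs only lower bounds on the probabilities of single draws, it may also be useful for
sampling rules that favor promising sensors.

\appendix[Proof of Proposition~\ref{p:gain}]
The matrix $\F_S$ is positive definite, so $d=\sigma_j^2+\h_j^\top\g>0$. From
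$\F_{S\cup\{j\}}=\F_S+\sigma_j^{-2}\h_j\h_j^\top$ we get
\[
\F_{S\cup\{j\}}\F_S^{-1}=\mathbf{I}+\sigma_j^{-2}\h_j\g^\top,
\qquad
\F_{S\cup\{j\}}\g=\sigma_j^{-2}d\,\h_j .
\]
Hence $\F_{S\cup\{j\}}(\F_S^{-1}-\g\g^\top/d)=\mathbf{I}$, which is the first formula in
\eqref{eq:gain}. Taking traces in that formula gives the second. Lastly, $\g=\mathbf{0}$
exactly when $\h_j=\mathbf{0}$, and $f(\emptyset)=0$ because $\F_\emptyset^{-1}=\P$.

\begin{thebibliography}{99}
\bibitem{nwf}
G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher, ``An analysis of approximations for
maximizing submodular set functions---I,'' \emph{Mathematical Programming}, vol.~14,
pp.~265--294, 1978.

\bibitem{daskempe}
A.~Das and D.~Kempe, ``Submodular meets spectral: Greedy algorithms for subset selection,
sparse approximation and dictionary selection,'' in \emph{Proc. ICML}, 2011.

\bibitem{chamon}
L.~F.~O. Chamon, G.~J. Pappas, and A.~Ribeiro, ``Approximate supermodularity of Kalman filter
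sensor selection,'' arXiv:1912.03799, 2019.

\bibitem{lazier}
B.~Mirzasoleiman, A.~Badanidiyuru, A.~Karbasi, J.~Vondr\'ak, and A.~Krause, ``Lazier than lazy
greedy,'' in \emph{Proc. AAAI}, 2015. arXiv:1409.7938.

\bibitem{khanna}
R.~Khanna, E.~R. Elenberg, A.~G. Dimakis, S.~Negahban, and J.~Ghosh, ``Scalable greedy feature
selection via weak submodularity,'' in \emph{Proc. AISTATS}, 2017. arXiv:1703.02723.

\bibitem{hgvt}
A.~Hashemi, M.~Ghasemi, H.~Vikalo, and U.~Topcu, ``Randomized greedy sensor selection:
Leveraging weak submodularity,'' arXiv:1807.08627, 2018.

\bibitem{hvv}
A.~Hashemi, H.~Vikalo, and G.~de~Veciana, ``Performance-complexity tradeoffs in greedy weak
submodular maximization with random sampling,'' arXiv:1907.09064, 2019.

\bibitem{harshaw}
C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi, ``Submodular maximization beyond
non-negativity: Guarantees, fast algorithms, and applications,'' in \emph{Proc. ICML}, 2019.
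Lemma numbers refer to arXiv:1904.09354.

\bibitem{tang}
S.~Tang, ``Beyond pointwise submodularity: Non-monotone adaptive submodular maximization in
linear time,'' arXiv:2008.05004, 2020.

\bibitem{bfs}
N.~Buchbinder, M.~Feldman, and R.~Schwartz, ``Comparing apples and oranges: Query trade-off in
submodular maximization,'' \emph{Mathematics of Operations Research}, vol.~42, no.~2,
pp.~308--329, 2017.

\bibitem{samuelcahn}
E.~Samuel-Cahn, ``Comparison of threshold stop rules and maximum for independent nonnegative
random variables,'' \emph{Annals of Probability}, vol.~12, no.~4, pp.~1213--1216, 1984.

\bibitem{gw}
B.~G\"artner and E.~Welzl, ``A simple sampling lemma: Analysis and applications in geometric
optimization,'' \emph{Discrete \& Computational Geometry}, vol.~25, pp.~569--590, 2001.
\end{thebibliography}
\end{document}
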